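# Exceptional parameter values and uniform convergence for recursively defined random functions

Claude

*Autonomous unpublished manuscript*

## A dimension formula

A limit theorem that holds a.s. at each parameter value may fail at parameter values that depend on the data. We determine the size of this gap for smooth recursions with a $k$-dimensional state. We assume a growth bound, two controllability conditions, and stationary ergodic inputs whose finite blocks have positive conditional densities. No contraction, monotonicity or hyperbolicity is assumed. Fix any Borel tail property of paths, and let $d$ be the essential supremum of the Hausdorff dimension of the set of pairs (parameter, initial value) that produce it. If the recursion is started at a fixed initial value, the set of parameter values that produce the property is a.s. empty when $d<k$, and a.s. has dimension $d-k$ otherwise. For dominated sample averages we obtain a sufficient and a necessary condition for the weak uniform law of large numbers, which differ only by an arbitrarily small change of an exponent. Outside a parameter set of dimension at most $k$ we also find the exact limits of the local suprema and infima of such averages, and thereby characterize stochastic equicontinuity.

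*Key words:* Uniform laws of large numbers; Stochastic equicontinuity; Stochastic recursions; Hausdorff dimension

## 1. Introduction

Generic uniform laws of large numbers (ULLNs) combine pointwise or local laws of large numbers with an equicontinuity-type condition; see Andrews (1987, 1992) and Newey (1991). Pötscher and Prucha (1994) classified these conditions. A recurring point in their analysis is that a statement holding a.s. at each parameter value need not hold with a common null set, let alone uniformly. They show this by specially constructed examples. The present paper asks how large the gap is in the dynamic models for which the theory is intended, and what a criterion function does when equicontinuity fails.

In many such models the criterion is computed recursively:

$$X_t(\theta)=f(X_{t-1}(\theta),Z_t,\theta),\qquad X_0(\theta)=x_0,\qquad Q_n(\theta)=n^{-1}\sum_{t=1}^n q(X_{t-1}(\theta),Z_t,\theta),\tag{1.1}$$

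where $X_t\in\mathbb R^k$ and $\theta\in\mathbb R^p$. The $Z_t$ may be observations and $X_t(\theta)$ residuals, or the $Z_t$ may be random numbers and $X_t(\theta)$ a simulated path. Even for smooth $f$, the sensitivity of $X_t(\theta)$ to $\theta$ can grow without bound in $t$. ULLNs are therefore usually derived from contraction or Lipschitz conditions, as in Duffie and Singleton (1993), Pötscher and Prucha (1997), Straumann and Mikosch (2006) and Blasques et al. (2018), or from monotonicity, as in Santos (2010).

Our main result needs none of these. It requires smoothness, a growth bound, positive conditional densities for the inputs, and controllability of the state and its derivatives. Consider any tail property of paths, such as the failure of a law of large numbers. Let $G$ be the random set of pairs $(\theta,x)$ for which the path started at $x$ has the property. Let $\mathcal A$ be the random set of $\theta$ for which the path started at $x_0$ has it. Then

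$$\dim\mathcal A=\operatorname{ess\,sup}\dim G-k\qquad\text{a.s.},\tag{1.2}$$

where a negative value means that $\mathcal A$ is empty. Thus the exceptional parameter values have the same codimension as the exceptional pairs. The null sets can be combined if this codimension exceeds $p$, and cannot be combined if it is less than $p$.

The formula has a strong consequence when $p>k$. A recursion may have stationary solutions that depend on future inputs. These are usually dismissed as unphysical, because they can only be initialized with knowledge of the future; cp. Hairer (2009). Formula (1.2) implies that a search over $\theta$ nevertheless reproduces their long-run averages. For dominated $q$, and outside a parameter set of dimension at most $k$, the local suprema and infima of $Q_n$ tend to the largest and smallest mean of $q$ over *all* stationary solutions. Stochastic equicontinuity at such a point holds exactly when the two means agree. As an illustration, we give a correctly specified moving average model, invertible at every parameter value, in which the global maximum likelihood estimator is inconsistent.

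The closest earlier result appears to be that of Gorodetski and Kleptsyn (2021). For products of independent $SL(2,\mathbb R)$ matrices that depend monotonically on one parameter and are not uniformly hyperbolic, they show that the Lyapunov exponent fails to exist on a random dense set of parameters of dimension zero. Their setting is not contained in ours, and their argument uses the order structure of the circle. The upper bounds for local suprema in section 4 are a version of the random semi-uniform ergodic theorem of Cao (2006) and Jäger and Keller (2016). What is new there is that the bounds are attained with a fixed initial value. Our moment estimates follow the slicing method of Marstrand (1954) and Mattila (1995, ch. 10), and our second controllability condition plays the role of transversality in Peres and Schlag (2000). The additional ingredients are that a finite block of inputs makes the graph of $X_t(\cdot)$ a random slice of $G$, and that the resulting bound does not depend on how irregular the graph has already become.

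Section 2 states the assumptions. Section 3 presents the dimension formula, and section 4 treats ULLNs and equicontinuity. Section 5 contains two examples. Proofs are collected in the appendix.

## 2. Recursively defined random functions

### 2.1. Assumptions

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary ergodic process in $\mathbb R^r$, defined on its path space with law $\mathrm P$ and shift $T$. Put $\mathcal F_t=\sigma(Z_s:s\le t)$. Let $\Theta$ be a compact subset of an open set $\Theta_0\subset\mathbb R^p$, and let $f:\mathbb R^k\times\mathbb R^r\times\Theta_0\to\mathbb R^k$.

We write $X_t(\theta,x)$ for the solution of the recursion in (1.1) started at $x$, so that $X_t(\theta)=X_t(\theta,x_0)$. For a block of inputs $z=(z_1,\dots,z_m)$ and $u=(x,\theta)$, let $F_m(z,u)$ be the state reached from $x$ in $m$ steps. Lebesgue measure is denoted by $\lambda$ and Hausdorff dimension by $\dim$, with $\dim\emptyset=0$.

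**Assumption 2.1.** For every $m\ge1$, the conditional law of $(Z_1,\dots,Z_m)$ given $\zeta_m=(Z_t:t\notin\{1,\dots,m\})$ has a strictly positive Lebesgue density $\varphi_m(\cdot,\zeta_m)$.

**Assumption 2.2.** The function $f$ is twice continuously differentiable. For $\theta\in\Theta$ it satisfies $|f(x,z,\theta)|\le a(z)|x|+b(z)$, where $\mathrm E\log a(Z_0)<0$ and $\mathrm E\log^+b(Z_0)<\infty$.

**Assumption 2.3.** (a) There is an $m_0$ such that, for every $u\in\mathbb R^k\times\Theta$, the map $z\mapsto F_{m_0}(z,u)$ is onto $\mathbb R^k$ and has rank $k$ everywhere.

(b) For every $\theta\in\Theta$ and $y\in\mathbb R^k$ there are $m$, $z$ and $x$ such that, with $u=(x,\theta)$, we have $F_m(z,u)=y$ and

$$\operatorname{rank}\frac{\partial}{\partial z}\begin{pmatrix}F_m(z,u)\\ D_uF_m(z,u)v\end{pmatrix}=2k\qquad\text{for all }v\in\mathbb R^{k+p},\ v\neq0.\tag{2.1}$$

Let $R_t$ be the stationary, $\mathcal F_t$-measurable solution of $R_t=a(Z_t)R_{t-1}+b(Z_t)+|x_0|$. The recursion maps the ball $\{|x|\le R_{t-1}\}$ into $\{|x|\le R_t\}$. In particular, $|X_t(\theta)|\le R_t$ for all $t\ge0$ and $\theta\in\Theta$.

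*Remark 2.1.* (i) Assumption 2.2 restricts the size of the state, but not the distance between two paths. It allows $f$ to be strongly expanding in $x$.

(ii) Condition (2.1) says that the inputs can move the state and any one of its directional derivatives independently. It is needed for only one block per pair $(\theta,y)$. Parameters that do not enter $f$ violate (2.1) and must be held fixed. Assumption 2.3(a) excludes recursions whose state cannot be steered everywhere, such as GARCH filters.

(iii) All probability measures are completed. Projections of Borel sets are then measurable; see Kechris (1995, theorem 21.10). The Hausdorff dimension of the sections of a Borel set is also measurable, by the characterization through energies recalled in the appendix.

### 2.2. Some sufficient conditions

Assumption 2.1 holds for independent inputs with a positive density, and for Markov processes of finite order with a positive transition density. Example 2 verifies it for a nonlinear moving average. The next result covers autoregressions and residual recursions with unknown location and scale. We write $e_l$ for the $l$th unit vector.

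**Proposition 2.1.** *Let $r=k$ and $f(x,z,\theta)=g(x)+\theta_1+\theta_2z$, where $\theta_1\in\mathbb R^k$, $\theta_2>0$, and $g$ is bounded and twice continuously differentiable. Let $\mathrm E\log^+|Z_0|<\infty$. Then Assumptions 2.2 and 2.3 hold in each of the following cases:*

(a) *$k=1$ and $g$ is not constant.*

(b) *There are points $w_0,\dots,w_k$ at which $Dg=I$, and for $1\le l\le k$ we have $D^2g(w_l)[v,v']=\langle v,v'\rangle e_l$ and $w_l-g(w_l)\ne w_0-g(w_0)$.*

*The same is true if $\theta_2$ is held fixed.*

Condition (b) prescribes only Taylor coefficients at finitely many points. In every dimension it can be met by changing a given $g$ on an arbitrarily small set.

## 3. The dimension formula

**Definition 3.1.** A *target* is a random set $G\subset\Theta\times\mathbb R^k$ that is the section at $(Z_1,Z_2,\dots)$ of a fixed Borel set. Put $G_t=G\circ T^t$ and

$$d(G)=\operatorname{ess\,sup}\dim G,\qquad \mathcal A(G)=\{\theta\in\Theta:(\theta,X_t(\theta))\in G_t\text{ for some }t\ge m_0\}.$$

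Note that $X_t(\theta)$ depends only on inputs up to time $t$, whereas $G_t$ depends only on later inputs.

**Definition 3.2.** A *tail property* is a Borel subset of $\Theta\times(\mathbb R^k\times\mathbb R^r)^{\mathbb N}$ such that membership is unaffected by deleting the first term of the sequence. Its target is the set of $(\theta,x)$ for which $\big(\theta,(X_{t-1}(\theta,x),Z_t)_{t\ge1}\big)$ belongs to that subset.

For the target of a tail property, $\mathcal A(G)$ is exactly the set of parameter values at which the path started at $x_0$ has the property.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and let $G$ be a target.*

(a) *If $d(G)<k$, then $\mathcal A(G)=\emptyset$ a.s.*

(b) *If $d(G)\ge k$, then $\dim\mathcal A(G)=d(G)-k$ a.s.*

The dimension of $G$ is at least that of its projection on $\Theta$. This gives a lower bound that requires no knowledge of the geometry of $G$.

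**Corollary 3.2.** *Let Assumptions 2.1–2.3 hold, let $G$ be the target of a tail property, and let $B\subset\Theta$ be a Borel set with $\dim B>k$. Suppose that for each $\theta\in B$, with positive probability, some initial value produces a path with the property. Then $\dim(\mathcal A(G)\cap B)\ge\dim B-k$ a.s.*

*Remark 3.1.* (i) The initial value in Corollary 3.2 may depend on the entire future of the inputs, and it may be unique.

(ii) The property is arbitrary. It may be the failure of a law of large numbers or of a law of the iterated logarithm, or the convergence of an average to a prescribed limit.

(iii) If $d(G)=k$, the theorem gives dimension zero but does not decide whether $\mathcal A(G)$ is empty.

## 4. Uniform laws of large numbers and equicontinuity

Put $Q_n(\theta,x)=n^{-1}\sum_{t=1}^nq(X_{t-1}(\theta,x),Z_t,\theta)$, $Q_n(\theta)=Q_n(\theta,x_0)$ and $\bar Q_n(\theta)=\mathrm EQ_n(\theta)$. We use the following domination condition.

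**Assumption 4.1.** The real function $q(x,z,\theta)$ is measurable in $z$ and continuous in $(x,\theta)$, and

$$\mathrm E\sup_{\theta\in\Theta}\sup_{|x|\le R_0}|q(x,Z_1,\theta)|<\infty.$$

### 4.1. A criterion for the weak ULLN

Define the set of deviating pairs by

$$D_n(\eta,R)=\{(\theta,x):\theta\in\Theta,\ |x|\le R,\ |Q_n(\theta,x)-\bar Q_n(\theta)|\ge\eta\}.$$

The Hausdorff content $\mathcal H^s_\infty(E)$ is the infimum of $\sum_i(\operatorname{diam}E_i)^s$ over countable covers of $E$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and 4.1 hold.*

(a) *If $\mathcal H^k_\infty(D_n(\eta,R))\to0$ i.p. for all $\eta,R>0$, then $\sup_\Theta|Q_n-\bar Q_n|\to0$ i.p.*

(b) *If $\sup_\Theta|Q_n-\bar Q_n|\to0$ i.p., then $\mathcal H^s_\infty(D_n(\eta,R))\to0$ i.p. for all $s>k$ and all $\eta,R>0$.*

The theorem applies for all $p$ and $k$. Pointwise laws of large numbers control the volume of $D_n$, which corresponds to the exponent $p+k$. A ULLN requires control at every exponent above $k$.

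### 4.2. Exact limits

A *stationary solution* at $\theta$ is a process $(X_t^*)_{t\in\mathbb Z}$, possibly on an extended probability space, such that $(X_t^*,Z_t)$ is stationary and $X_t^*=f(X_{t-1}^*,Z_t,\theta)$. It may depend on future inputs. Define

$$Q^+(\theta)=\max\mathrm Eq(X_0^*,Z_1,\theta),\qquad Q^-(\theta)=\min\mathrm Eq(X_0^*,Z_1,\theta),$$

where the extrema run over all stationary solutions at $\theta$. By Lemma A.4 they are attained, $Q^+$ and $-Q^-$ are upper semicontinuous, and

$$Q^+(\theta)=\inf_n\mathrm E\max_{|x|\le R_0}Q_n(\theta,x).\tag{4.1}$$

Let $B(\theta',\delta)$ denote the open ball in $\Theta$ with center $\theta'$ and radius $\delta$.

**Theorem 4.2.** *Let Assumptions 2.1–2.3 and 4.1 hold.*

(a) *If $B\subset\Theta$ is Borel and $\dim B>k$, then a.s. the set $\{\theta\in B:Q_n(\theta)\to Q^+(\theta)\}$ has dimension at least $\dim B-k$. The same holds for $Q^-$.*

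(b) *There is a nonrandom set $N\subset\Theta$ with $\dim N\le k$ such that a.s., for all $\theta'\in\Theta\setminus N$,*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{B(\theta',\delta)}Q_n=\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{B(\theta',\delta)}Q_n=Q^+(\theta'),\tag{4.2}$$

*and the same holds with $\inf$ and $Q^-$ in place of $\sup$ and $Q^+$.*

Now let $w_n(\theta',\delta)=\sup_{\theta\in B(\theta',\delta)}|Q_n(\theta)-Q_n(\theta')|$. In the terminology of Pötscher and Prucha (1994, definition 2.1), $Q_n$ is a.s.AEC at $\theta'$ if $\limsup_nw_n(\theta',\delta)\to0$ a.s. as $\delta\to0$. It is $\mathrm{AL_0EC}$ at $\theta'$ if $\limsup_n\mathrm P(w_n(\theta',\delta)>\eta)\to0$ for every $\eta>0$, and $\mathrm{AL_1EC}$ at $\theta'$ if $\limsup_n\mathrm Ew_n(\theta',\delta)\to0$.

**Corollary 4.3.** *Let the assumptions of Theorem 4.2 hold.*

(a) *At every $\theta'\in\Theta\setminus N$, each of the properties a.s.AEC, $AL_0EC$ and $AL_1EC$ is equivalent to $Q^+(\theta')=Q^-(\theta')$.*

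(b) *If $Q^+$ has a unique maximizer $\theta^+$ and $\theta^+\notin N$, then a.s. every sequence of maximizers of $Q_n$ over $\Theta$ converges to $\theta^+$.*

*Remark 4.1.* (i) Theorem 4.2 and Corollary 4.3 are informative only if $\dim\Theta>k$. For $p>k$ the set $N$ is Lebesgue null. The proof shows that $N$ is empty if, in addition, $\Theta$ is the closure of an open set and $Q^\pm$ are continuous.

(ii) The usual consistency argument identifies the limit of an extremum estimator from the pointwise limit of $Q_n$. Corollary 4.3(b) shows that the relevant function is $Q^+$. Example 2 shows that the two can differ at every parameter value.

## 5. Examples

*Example 1:* Let $k=p=1$, and let the $Z_t$ be i.i.d. $\mathrm N(0,1)$. Let $g$ be smooth with period one, and let $g(x)=9(x-j)$ on $I_j=[j-\frac14,j+\frac14]$ for $j\in\mathbb Z$. Put $f(x,z,\theta)=g(x)+\theta+z$ with $\Theta\subset[0,1]$. Proposition 2.1 applies.

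Fix $\pi\in[0,1]$. Let $G$ consist of the pairs $(\theta,x)$ with $x\in\bigcup_jI_j$ that satisfy the following two conditions. First, for every $t\ge1$ we have $X_t(\theta,x)\in I_{\lfloor Z_t\rfloor+i_t}$ with $i_t\in\{0,1\}$. Second, $i_t=\mathbf 1(Z_{t+1}>0)$ holds with limiting frequency $\pi$. On $\mathcal A(G)$ the state thus eventually predicts the sign of the *next* input with success rate $\pi$.

Solving the recursion backwards shows that the first condition holds exactly when

$$x\in\mathbb Z+\sum_{t\ge1}9^{-t}\big(i_t-\theta-Z_t+\lfloor Z_t\rfloor\big).$$

All such series lie in $[-\frac14,\frac14]$, so every binary sequence $(i_t)$ occurs. Hence $G$ is a countable union of affine copies of $\Theta\times E$, where $E$ is the set of sums $\sum9^{-t}i_t$ satisfying the second condition. By the theorem of Eggleston (1949), $\dim E=h(\pi)/\log9$, where $h(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$.

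If $\Theta$ has equal Hausdorff and box dimension $\gamma$, then $d(G)=\gamma+h(\pi)/\log9$. Theorem 3.1 gives

$$\dim\mathcal A(G)=\gamma-1+h(\pi)/\log9\qquad\text{a.s.},$$

and $\mathcal A(G)$ is a.s. empty if this number is negative. For $\pi=1$, every $\theta$ has initial values that predict perfectly, yet $\mathcal A(G)$ is empty whenever $\gamma<1$. Since eventual perfect prediction is a tail property, and the same computation applies to it, the threshold $k$ in Corollary 3.2 cannot be lowered. ∎

*Example 2:* Consider the nonlinear moving average model

$$\theta_1+\theta_2Z_t=\varepsilon_t-g(\varepsilon_{t-1}),\qquad g(x)=\frac{2L\kappa\sin x}{1+\kappa^2\sin^2x},$$

where the $\varepsilon_t$ are i.i.d. $\mathrm N(0,1)$ and $L\ge3$, $\kappa\ge2$ are known. Let $\Theta=[-1,1]\times[\frac12,2]$, with true value $(0,1)$. The residuals satisfy $X_t=g(X_{t-1})+\theta_1+\theta_2Z_t$. Up to a constant, the average conditional log-likelihood is

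$$Q_n(\theta)=\log\theta_2-(2n)^{-1}\sum_{t=1}^nX_t(\theta)^2 .$$

We choose $L$ large and then $\kappa$ large. Assumptions 2.2, 2.3 and 4.1 hold because $g$ is smooth, bounded and nonconstant.

*Invertibility.* For $x\ne x'$ let $S=|g(x+\theta_2\varepsilon_0)-g(x'+\theta_2\varepsilon_0)|/|x-x'|$. The variation of $g$ over a period is at most $8L$, so $\mathrm ES$ is bounded uniformly in $x,x',\theta$ and $\kappa$. As $\kappa\to\infty$, both $g$ and $g'$ tend to zero uniformly off any neighborhood of fixed width around the zeros of the sine. Hence $S\to0$ in probability, uniformly in $x,x',\theta$. Therefore $\mathrm ES^{1/2}\le\frac12$ for large $\kappa$.

Let $\Delta_t$ be the difference of two residual paths at the same $\theta$. Both $\Delta_t$ and $X_t-\theta_2\varepsilon_t$ are functions of the $\varepsilon_s$ with $s<t$. It follows that

$$\mathrm E|\Delta_t|^{1/2}\le(2L)^{1/2}2^{1-t},\qquad t\ge1.\tag{5.1}$$

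Thus the model is invertible at a geometric rate, uniformly in $\theta$. Starting the recursion ever further in the past yields a stationary ergodic solution $X_t^*$, which $X_t(\theta)$ approaches exponentially fast. Consequently, for each $\theta$, a.s.

$$Q_n(\theta)\to Q(\theta)=\log\theta_2-\tfrac12\theta_2^2-\tfrac12\mathrm E\big(\theta_1-\theta_2g(\varepsilon_0)+g(X_0^*)\big)^2 .$$

The maximum $-\frac12$ requires $\theta_2=1$ and a vanishing last term. This gives $X_t^*=\varepsilon_t$ and then $\theta_1=0$. So the true value is the unique maximizer of $Q$.

*Assumption 2.1.* Let $\mathrm P_x$ be the law of $(Z_1,Z_2,\dots)$ given $\varepsilon_0=x$. Under $\mathrm P_x$ and $\mathrm P_{x'}$ the observations are conditionally normal with unit variance. By (5.1), the differences of their conditional means are a.s. square summable under both laws. The two laws are therefore equivalent; see Shiryaev (1996, ch. VII, §6). Given $(\varepsilon_t)_{t\le0}$, the block $(Z_1,\dots,Z_m)$ has a positive density. Given the block as well, the later observations have law $\mathrm P_{\varepsilon_m}$. The joint law of past, block and future is thus equivalent to the product of the law of the past, $\lambda$ and $\mathrm P_0$, as required.

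*Inconsistency.* Put $\delta=\arcsin(1/\kappa)$. The function $g$ maps each interval $J_j=[j\pi-\delta,j\pi+\delta]$ onto $[-L,L]$, where $\pi$ now has its usual meaning. Let $Y_t=\theta_1+\theta_2Z_t$ and $j_0=0$. For $t\ge1$, take $j_t=0$ if $|Y_t|\le L-1$, and otherwise let $j_t\pi$ be a multiple of $\pi$ nearest to $Y_t$.

Then $J_{j_t}\subset Y_t+g(J_{j_{t-1}})$. Taking preimages, we find for each $n$ an $x\in J_0$ with $X_t(\theta,x)\in J_{j_t}$ for all $t\le n$. Since we may take $R_0\ge1$, (4.1) gives

$$Q^+(\theta)\ge\log\theta_2-\tfrac12\delta^2-\tfrac12\mathrm E(|Y_1|+3)^2\mathbf 1(|Y_1|>L-1).$$

As $\kappa\to\infty$ we have $\delta\to0$, and $g(\varepsilon_0)\to0$ a.s. and boundedly. With $L$ and then $\kappa$ large, it follows that $Q^+(\theta)\ge\log\theta_2-0.05$ on $\Theta$. In contrast, $Q(\theta)\le\log\theta_2-0.125$.

By Theorem 4.2(a), a.s. every ball in $\Theta$ contains a set of dimension at least one on which $Q_n$ converges to $Q^+$ instead of $Q$. In particular, $\liminf_n\max_\Theta Q_n\ge\log2-0.05$. Since $Q_n(\theta)\le\log\theta_2$, the global maximum likelihood estimator satisfies

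$$\liminf_{n\to\infty}\hat\theta_{2,n}>1.9\qquad\text{a.s.},$$

although the true value is one. ∎

## Appendix

For a finite measure $\nu$, put $I_s(\nu)=\iint|w-w'|^{-s}\,\nu(dw)\nu(dw')$. We use the following facts from Mattila (1995, ch. 8).

- A Borel set of dimension greater than $s$ has a compact subset carrying a probability $\nu$ with $I_s(\nu)<\infty$.
- A set of positive $\nu$-measure, where $I_s(\nu)<\infty$, has dimension at least $s$.
- A compact set $E$ carries a measure that gives mass at most $\rho^s$ to every ball of radius $\rho$ and has total mass at least $c\,\mathcal H^s_\infty(E)$, where $c>0$ does not depend on $E$ (Frostman's lemma).

**Lemma A.1.** *Let $\mathcal W\subset\mathbb R^n$ be a ball, and let $M$ be a $j\times n$ matrix whose $j$th singular value is at least $\sigma>0$. Let $\Psi:\mathcal W\to\mathbb R^j$ be continuously differentiable with $\|D\Psi-M\|\le\sigma/2$. Then $\lambda(\Psi^{-1}(E))\le C\lambda(E)$ for Borel sets $E$, where $C$ depends only on $\sigma$, $j$ and $\mathcal W$.*

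*Proof.* Each section of $\mathcal W$ parallel to the row space of $M$ is convex. On such a section, $|\Psi(z)-\Psi(z')|\ge\sigma|z-z'|/2$. Hence $\Psi^{-1}(E)$ meets the section in a set of $j$-dimensional measure at most $(2/\sigma)^j\lambda(E)$. Now apply Fubini's theorem. ∎

**Lemma A.2.** *Let Assumptions 2.2 and 2.3(a) hold, let $t\ge m_0$, and let $\mathcal W\subset\mathbb R^{rt}$ be compact. There is a $C$ such that, for every closed $E\subset\Theta\times\mathbb R^k$,*

$$\lambda\{z\in\mathcal W:(\theta,F_t(z,x_0,\theta))\in E\text{ for some }\theta\}\le C(\operatorname{diam}E)^k.$$

*Proof.* Fix $(\theta',y')\in E$. The map $F_t(\cdot,x_0,\cdot)$ is Lipschitz on the compact set $\mathcal W\times\Theta$. So every $z$ in the displayed set satisfies $|F_t(z,x_0,\theta')-y'|\le C'\operatorname{diam}E$. The derivative of $F_t$ in $z$ has rank $k$ everywhere, because this is true of its derivative in the last $m_0$ inputs. Cover $\mathcal W\times\Theta$ by finitely many products of balls on which Lemma A.1 applies with $j=k$. The bound follows. ∎

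The next lemma is the main step. Its constants do not depend on the Lipschitz constant of $\xi$.

**Lemma A.3.** *Let Assumptions 2.2 and 2.3 hold. Every point of $\Theta\times\mathbb R^k$ has a compact neighborhood $\mathcal U$ in $\Theta\times\mathbb R^k$ and an integer $m\ge m_0$ with the following property.*

*For all $R,M>0$ there are a bounded Borel set $\mathcal W^*\subset\mathbb R^{rm}$ and a $\beta>0$ such that the following holds. Let $\alpha\ge0$, and let $\xi:\Theta\to\mathbb R^k$ be Lipschitz with $|\xi|\le R$. Let $\nu$ be a probability on a compact set $\Gamma\subset\mathcal U$, with $I_k(\nu)\le M$ and $I_{k+\alpha}(\nu)<\infty$. Then*

$$\{\theta:(\theta,F_m(z,\xi(\theta),\theta))\in\Gamma\}$$

*is nonempty and of dimension at least $\alpha$ for all $z$ in a subset of $\mathcal W^*$ of measure at least $\beta$.*

*Proof.* Let the point be $(\theta_*,y_*)$. Take $m'$, $z_*$ and $u_*=(x_*,\theta_*)$ from Assumption 2.3(b), and write $F=F_{m'}$.

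*Step 1: volume estimates.* Let $M_v$ be the matrix in (2.1) at $(z_*,u_*)$. By compactness, its $2k$th singular value is at least some $\sigma>0$ for all unit vectors $v$. Choose closed balls $\mathcal W$, $V$ and $U$ centered at $z_*$, $x_*$ and $\theta_*$, so small that $D_zF$ and $D_zD_uF$ vary by at most $\sigma/4$ on $\mathcal W\times V\times U$. For $u\in V\times U$ put

$$E_\rho(u,y)=\{z\in\mathcal W:|F(z,u)-y|\le\rho\}.$$

Lemma A.1 gives $\lambda(E_\rho(u,y))\le C\rho^k$.

For a lower bound, split $z=(z',z'')$ so that $\partial F/\partial z'$ is a nonsingular $k\times k$ matrix at $(z_*,u_*)$. The map $(z,u)\mapsto(F(z,u),z'',u)$ is then a local diffeomorphism. After shrinking $V$ and $U$, we thus find a closed ball $W$ centered at $y_*$ and a $c_1>0$ such that, for all small $\rho$,

$$\lambda(E_\rho(u,y))\ge c_1\rho^k,\qquad u\in V\times U,\quad y\in W.\tag{A.1}$$

Next let $u=(x,\theta)$ and $u'=(x',\theta')$ lie in $V\times U$, and put $w=(\theta,y)$ and $w'=(\theta',y')$. We claim that

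$$\lambda\big(E_\rho(u,y)\cap E_\rho(u',y')\big)\le c_2\,\rho^{2k}|w-w'|^{-k}.\tag{A.2}$$

Let $\Delta=|u-u'|$. If the intersection is nonempty, then $|y-y'|\le2\rho+C\Delta$, and so $|w-w'|\le C'\max(\rho,\Delta)$. For $\Delta\le\rho$ the claim follows from $\lambda(E_\rho(u,y))\le C\rho^k$.

For $\Delta>\rho$ consider

$$\Psi(z)=\Big(F(z,u),\ \big(F(z,u')-F(z,u)\big)/\Delta\Big).$$

Its second component is the average of $D_uF(z,\cdot)v$ over the segment from $u$ to $u'$, where $v=(u'-u)/\Delta$. Hence $\|D\Psi-M_v\|\le\sigma/2$. On the intersection, $\Psi$ takes values in a product of two balls with radii $\rho$ and $2\rho/\Delta$. Lemma A.1 bounds the measure by $C\rho^{2k}\Delta^{-k}$, which proves (A.2).

*Step 2: steering into $V$.* Put $\mathcal U=(U\cap\Theta)\times W$ and $m=m_0+m'$. By Assumption 2.3(a), every $(x,\theta)$ can be steered to $x_*$ in $m_0$ steps. By continuity and compactness, $\{|x|\le R\}\times\Theta$ is covered by closed sets $N_1,\dots,N_J$, with corresponding balls $\mathcal W_1,\dots,\mathcal W_J$ of positive radius, such that $F_{m_0}(\mathcal W_j\times N_j)\subset V$. Put $\mathcal W^*=(\bigcup_j\mathcal W_j)\times\mathcal W$.

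Given $\xi$ and $\nu$, choose $j$ such that the compact set

$$\Gamma_j=\{(\theta,y)\in\Gamma:(\xi(\theta),\theta)\in N_j\}$$

has $\nu$-measure at least $1/J$. Fix a first block $z^1\in\mathcal W_j$, and put $u(\theta)=(F_{m_0}(z^1,\xi(\theta),\theta),\theta)$. This map is Lipschitz, and $u(\theta)\in V\times U$ whenever $(\theta,y)\in\Gamma_j$.

*Step 3: second moments.* For $z\in\mathcal W$, let $\nu_\rho^z$ be the measure on $\Gamma_j$ with $\nu$-density $\rho^{-k}\mathbf 1\big(z\in E_\rho(u(\theta),y)\big)$. Let $|\nu_\rho^z|$ be its mass. By (A.1), (A.2) and Fubini's theorem, for small $\rho$,

$$\int_{\mathcal W}|\nu_\rho^z|\,dz\ge\frac{c_1}J,\qquad\int_{\mathcal W}|\nu_\rho^z|^2\,dz\le c_2M,\qquad\int_{\mathcal W}I_\alpha(\nu_\rho^z)\,dz\le c_2I_{k+\alpha}(\nu).$$

Put $c_3=c_1/(2J\lambda(\mathcal W))$ and $\beta_0=c_1^2/(8J^2c_2M)$. The set $\{z:|\nu_\rho^z|\ge c_3\}$ contributes at least $c_1/(2J)$ to the first integral. By the Cauchy–Schwarz inequality, its measure is at least $2\beta_0$. By Markov's inequality, the two conditions

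$$|\nu_\rho^z|\ge c_3,\qquad I_\alpha(\nu_\rho^z)\le c_2I_{k+\alpha}(\nu)/\beta_0$$

hold together on a set of measure at least $\beta_0$. Since $\lambda(\mathcal W)<\infty$, the set of $z$ for which they hold for infinitely many $\rho\in\{1,\frac12,\frac13,\dots\}$ also has measure at least $\beta_0$.

Fix such a $z$. The energy bound also bounds the masses, so a subsequence of the $\nu_\rho^z$ converges weakly. The limit is nonzero, and it has finite $\alpha$-energy by lower semicontinuity. It is carried by $\{(\theta,y)\in\Gamma_j:y=F(z,u(\theta))\}$. This set is therefore nonempty and has dimension at least $\alpha$. It lies on the graph of a Lipschitz function, so its projection on $\Theta$ has the same dimension.

Integrating over $z^1\in\mathcal W_j$ proves the lemma with $\beta=\beta_0\min_j\lambda(\mathcal W_j)$. ∎

*Proof of Theorem 3.1.* Write $d=d(G)$ and $\mathcal A=\mathcal A(G)$.

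*Upper bound.* Fix $t\ge m_0$ and condition on $\zeta_t$. Then $G_t$ is a fixed set, a.s. of dimension at most $d$. For a block $z$ put

$$\mathcal A_z=\{\theta:(\theta,F_t(z,x_0,\theta))\in G_t\}.$$

Let $s>d$ with $s\ge k$. For each $j$, cover $G_t$ by closed sets $E_{ij}$ of positive diameter with $\sum_i(\operatorname{diam}E_{ij})^s\le2^{-j}$. Let $S_j(z)$ be the sum of $(\operatorname{diam}E_{ij})^{s-k}$ over those $i$ for which $E_{ij}$ meets the graph of $F_t(z,x_0,\cdot)$ over $\Theta$.

By Lemma A.2, $\sum_jS_j$ is integrable on compact sets. So $S_j(z)\to0$ for almost all $z$. The projections of the sets counted in $S_j(z)$ cover $\mathcal A_z$. If $d<k$, take $s=k$. Then $S_j(z)$ is the number of these sets, and hence $\mathcal A_z=\emptyset$. If $d\ge k$, we obtain $\dim\mathcal A_z\le s-k$, and we let $s\downarrow d$ along a sequence.

By Assumption 2.1 these conclusions hold a.s. for $z=(Z_1,\dots,Z_t)$. Taking the union over $t$ proves (a) and the upper bound in (b).

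*Lower bound.* Let $0<\alpha<d-k$. Countably many of the neighborhoods in Lemma A.3 cover $\Theta\times\mathbb R^k$. For one of them, say $\mathcal U$ with integer $m$, we have $\dim(G\cap\mathcal U)>k+\alpha$ with positive probability.

Hence there are $R$ and $M$ for which the following event has positive probability: $R_0\le R$, and some compact subset of $G_m\cap\mathcal U$ carries a probability $\nu$ with $I_k(\nu)\le M$ and $I_{k+\alpha}(\nu)<\infty$. Take $\mathcal W^*$ and $\beta$ from Lemma A.3. Since $\varphi_m>0$, there is an $\eta>0$ such that the intersection of this event with

$$\big\{\lambda\{z\in\mathcal W^*:\varphi_m(z,\zeta_m)<\eta\}\le\beta/2\big\}$$

still has positive probability. Call the intersection $\Xi$. It depends only on $\zeta_m$.

Now fix $t\ge0$ and condition on all inputs except $z=(Z_{t+1},\dots,Z_{t+m})$. This fixes $G_{t+m}$ and the Lipschitz function $\xi=X_t(\cdot)$, and $X_{t+m}(\theta)=F_m(z,\xi(\theta),\theta)$. On $T^{-t}\Xi$ we have $|\xi|\le R$. By Lemma A.3, the event $\{\dim\mathcal A\ge\alpha\}$ then occurs for all $z$ in a subset of $\mathcal W^*$ of measure at least $\beta$. Its conditional probability is therefore at least $\eta\beta/2$. Conditioning further on $\mathcal F_t$ gives

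$$\mathrm P(\dim\mathcal A\ge\alpha\mid\mathcal F_t)\ge\tfrac12\eta\beta\;\mathrm P(\Xi\mid\mathcal F_0)\circ T^t .$$

By the ergodic theorem, the Cesàro means of the right-hand side converge a.s. to $\frac12\eta\beta\,\mathrm P(\Xi)>0$. By Lévy's zero–one law, the left-hand side converges a.s. to $\mathbf 1(\dim\mathcal A\ge\alpha)$. Hence $\dim\mathcal A\ge\alpha$ a.s. Let $\alpha\uparrow d-k$ along a sequence. ∎

*Proof of Corollary 3.2.* Put $G'=G\cap(B\times\mathbb R^k)$, so that $\mathcal A(G')=\mathcal A(G)\cap B$. For $s<\dim B$, let $\nu$ be a probability on $B$ with $I_s(\nu)<\infty$. By hypothesis and Fubini's theorem, the projection of $G'$ on $\Theta$ has positive $\nu$-measure with positive probability. On that event $\dim G'\ge s$. Thus $d(G')\ge\dim B$, and Theorem 3.1 applies. ∎

*Proof of Theorem 4.1.* Fix $m\ge1$. Let $Q_n^{(m)}(\theta,x)$ and $D_n^{(m)}$ be computed from the inputs $Z_{m+1},Z_{m+2},\dots$, and put

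$$Y_n(\theta)=Q_n^{(m)}(\theta,X_m(\theta))-\bar Q_n(\theta).$$

Write $q_t=q(X_{t-1}(\theta),Z_t,\theta)$. Then

$$(n+m)(Q_{n+m}-\bar Q_{n+m})-nY_n=\sum_{t=1}^mq_t-\sum_{t=n+1}^{n+m}\mathrm Eq_t .$$

By Assumption 4.1, the right-hand side is a.s. bounded uniformly in $n$ and $\theta$. The weak ULLN is therefore equivalent to $\sup_\Theta|Y_n|\to0$ i.p.

Let $\mathrm P'$ be the law under which $\zeta_m$ keeps its distribution and $(Z_1,\dots,Z_m)$ is standard normal and independent of $\zeta_m$. By Assumption 2.1, $\mathrm P'$ and $\mathrm P$ are equivalent. Convergence in probability thus means the same under both.

(a) Take $m=m_0$ and a compact set $\mathcal W$ of normal probability at least $1-\epsilon$. Let $R$ bound $|F_m(\cdot,x_0,\cdot)|$ on $\mathcal W\times\Theta$. If the block lies in $\mathcal W$ and $\sup|Y_n|\ge\eta$, then the graph of $X_m(\cdot)$ meets $D_n^{(m)}(\eta,R)$. Applying Lemma A.2 to covers of this set gives

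$$\mathrm P'(\sup|Y_n|\ge\eta)\le\epsilon+\mathrm E\min\{1,C\,\mathcal H^k_\infty(D_n(\eta,R))\}.$$

Let $n\to\infty$ and then $\epsilon\to0$.

(b) Suppose the conclusion fails for some $s,\eta,R$. Cover $\Theta\times\{|x|\le R\}$ by finitely many neighborhoods from Lemma A.3. Content is subadditive. So for one of them, say $\mathcal U$ with integer $m$, there is an $\epsilon>0$ such that

$$\mathrm P\big(\mathcal H^s_\infty(D_n^{(m)}(\eta,R)\cap\mathcal U)\ge\epsilon\big)\ge\epsilon$$

for infinitely many $n$. On this event Frostman's lemma gives a probability $\nu$ on $D_n^{(m)}(\eta,R)\cap\mathcal U$ that assigns mass at most $C\rho^s$ to balls of radius $\rho$. Since $s>k$, we have $I_k(\nu)\le M$ for a constant $M$.

Apply Lemma A.3 with $\xi\equiv x_0$ and $\alpha=0$. The normal density is bounded below on $\mathcal W^*$. Hence $\mathrm P'(\sup|Y_n|\ge\eta)$ does not tend to zero, a contradiction. ∎

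**Lemma A.4.** *Let Assumptions 2.2 and 4.1 hold.*

(a) *The maximum defining $Q^+$ is attained, (4.1) holds, and $Q^+$ is upper semicontinuous.*

(b) *A.s., for all $\theta'\in\Theta$, $\ \lim_{\delta\to0}\limsup_n\sup_{B(\theta',\delta)}Q_n\le Q^+(\theta')$.*

(c) *For each $\theta$, a.s. there is an $x$ with $Q_n(\theta,x)\to Q^+(\theta)$.*

*The corresponding statements for $Q^-$ follow on replacing $q$ by $-q$.*

*Proof.* (a) Every stationary solution satisfies

$$|X_0^*|\le R_0+a(Z_0)\cdots a(Z_{-n+1})|X^*_{-n}|.$$

The last term tends to zero i.p., so $|X_0^*|\le R_0$ a.s. Stationary solutions thus correspond, through the natural extension, to those invariant probabilities of $(\omega,x)\mapsto(T\omega,f(x,Z_1(\omega),\theta))$ that have marginal $\mathrm P$ and are carried by $K=\{|x|\le R_0(\omega)\}$.

We now use lemma 2.6 of Jäger and Keller (2016); see also Cao (2006). Its additive case reads as follows. Consider a continuous random map over an invertible ergodic base, a forward invariant random compact set $K$, and an integrand that is continuous in the state and whose maximal modulus on $K$ is integrable. Then the infimum over $n$ of the expected maximum on $K$ of the $n$-term average equals the supremum of the integral over the invariant probabilities just described, and this supremum is attained.

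This gives (4.1) and attainment. Each expectation in (4.1) is continuous in $\theta$, so $Q^+$ is upper semicontinuous.

(b) For $U\subset\Theta$ put $M_n(U)=\sup_{\theta\in U}\max_{|x|\le R_0}nQ_n(\theta,x)$. Then $M_{n+j}\le M_n+M_j\circ T^n$. By Kingman's subadditive ergodic theorem,

$$M_n(U)/n\to\inf_j\mathrm EM_j(U)/j\qquad\text{a.s.},$$

simultaneously for all $U$ in a countable base of $\Theta$. As $U$ shrinks to $\theta'$, dominated convergence gives $\mathrm EM_j(U)\to\mathrm EM_j(\{\theta'\})$ for each $j$. Now use (4.1).

(c) Let $X^*$ attain $Q^+(\theta)$. By the ergodic theorem, $Q_n(\theta,X_0^*)$ converges a.s. to a limit with mean $Q^+(\theta)$. This limit is at most $\lim_nM_n(\{\theta\})/n=Q^+(\theta)$. So it equals $Q^+(\theta)$ a.s. ∎

*Proof of Theorem 4.2.* (a) The function $Q^+$ is Borel, so convergence of the averages to $Q^+(\theta)$ is a tail property. Apply Lemma A.4(c) and Corollary 3.2. The argument for $Q^-$ is the same.

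(b) Consider the countably many sets $\{\theta\in U:Q^+(\theta)>c\}$ and $\{\theta\in U:Q^-(\theta)<c\}$, where $U$ belongs to a countable base and $c$ is rational. Let $N$ be the union of those having dimension at most $k$. Then $\dim N\le k$. Outside a single null set, the conclusion of (a) holds for all the remaining sets.

Let $\theta'\notin N$, let $\delta>0$, and let $c<Q^+(\theta')$ be rational. Choose $U$ with $\theta'\in U\subset B(\theta',\delta)$. The set $\{\theta\in U:Q^+(\theta)>c\}$ contains $\theta'$, so its dimension exceeds $k$. It therefore contains a $\theta$ with $\lim_nQ_n(\theta)>c$. Hence $\liminf_n\sup_{B(\theta',\delta)}Q_n\ge Q^+(\theta')$. Together with Lemma A.4(b), this proves (4.2). Infima are treated in the same way. ∎

*Proof of Corollary 4.3.* (a) If $Q^+(\theta')=Q^-(\theta')$, Lemma A.4(b) and its counterpart for $Q^-$ show that $Q_n$ is a.s.AEC at $\theta'$. By Assumption 4.1, the variables $\sup_\Theta|Q_n|$ are uniformly integrable. Hence a.s.AEC implies $\mathrm{AL_0EC}$, which is equivalent to $\mathrm{AL_1EC}$; see Pötscher and Prucha (1994, remark 2.1(i) and theorem 2.1).

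If $Q^+(\theta')>Q^-(\theta')$, Theorem 4.2(b) gives, for every $\delta>0$,

$$\liminf_nw_n(\theta',\delta)\ge\tfrac12\big(Q^+(\theta')-Q^-(\theta')\big)\qquad\text{a.s.}$$

So $\mathrm{AL_0EC}$ fails, and with it the other two properties.

(b) By (4.2), $\liminf_n\max_\Theta Q_n\ge Q^+(\theta^+)$ a.s. Let $K\subset\Theta$ be compact with $\theta^+\notin K$. By Lemma A.4(b), a finite cover of $K$ and upper semicontinuity,

$$\limsup_n\max_KQ_n\le\max_KQ^+<Q^+(\theta^+).$$

Hence the maximizers eventually lie outside $K$. ∎

*Proof of Proposition 2.1.* Assumption 2.2 is immediate, and Assumption 2.3(a) holds with $m_0=1$.

To verify (2.1), fix $\theta$ and an initial state $x^0$. Use the successive states $x^1,\dots,x^m$ as coordinates for the block, so that $z_j=(x^j-g(x^{j-1})-\theta_1)/\theta_2$. Let $V_j$ be the derivative of the $j$th state with respect to $(x^0,\theta_1,\theta_2)$ in the direction $v=(v_0,v_1,v_2)$, with the inputs held fixed. Then

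$$V_0=v_0,\qquad V_j=Dg(x^{j-1})V_{j-1}+v_1+v_2z_j .$$

When $V_{j+1}$ is differentiated with respect to $x^j$, the contributions of $z_j$ and $z_{j+1}$ cancel. Hence

$$\frac{\partial V_m}{\partial x^j}=Dg(x^{m-1})\cdots Dg(x^{j+1})\,D^2g(x^j)[V_j,\cdot],\qquad1\le j<m.$$

Since $F_m=x^m$ is itself a coordinate, (2.1) holds exactly when the ranges of these matrices span $\mathbb R^k$ for every $v\ne0$. This condition does not involve $x^m$, which we set equal to $y$.

(a) The open set $\{g'g''\ne0\}$ is nonempty, since otherwise $g'$ would be constant and the bounded function $g$ would be constant. Take $m=4$, and choose $x^0,\dots,x^3$ in this set with $z_2\ne z_3$. If the rank condition fails for $v$, then $V_1=V_2=V_3=0$. Thus $v_1+v_2z_2=v_1+v_2z_3=0$. This gives $v_1=v_2=0$, and then $v_0=0$.

(b) Start at $x^0=w_0$. For $l=1,\dots,k$ in turn, visit $w_l,w_l,w_0,w_l$. At a visit to $w_l$ at time $j$, the range of the corresponding matrix is spanned by $e_l$, unless $V_j=0$. If the rank condition fails for $v$, then for some $l$ we have $V_j=0$ at all three visits to $w_l$.

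Put $c_l=(w_l-g(w_l)-\theta_1)/\theta_2$. Since $Dg=I$ along the path, we obtain

$$v_1+v_2c_l=0,\qquad 2v_1+v_2(c_l+c_0)=0.$$

As $c_l\ne c_0$, it follows that $v_2=0$ and $v_1=0$. Then $V_j=v_0$ along the path, so $v_0=0$.

Holding $\theta_2$ fixed only restricts the directions to those with $v_2=0$. ∎

## References

Andrews, D.W.K., 1987, Consistency in nonlinear econometric models: A generic uniform law of large numbers, Econometrica 55, 1465–1471.

Andrews, D.W.K., 1992, Generic uniform convergence, Econometric Theory 8, 241–257.

Blasques, F., P. Gorgi, S.J. Koopman and O. Wintenberger, 2018, Feasible invertibility conditions and maximum likelihood estimation for observation-driven models, Electronic Journal of Statistics 12, 1019–1052.

Cao, Y., 2006, On growth rates of sub-additive functions for semi-flows: Determined and random cases, Journal of Differential Equations 231, 1–17.

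Duffie, D. and K.J. Singleton, 1993, Simulated moments estimation of Markov models of asset prices, Econometrica 61, 929–952.

Eggleston, H.G., 1949, The fractional dimension of a set defined by decimal properties, Quarterly Journal of Mathematics 20, 31–36.

Gorodetski, A. and V. Kleptsyn, 2021, Parametric Furstenberg theorem on random products of SL(2,ℝ) matrices, Advances in Mathematics 378, 107522.

Hairer, M., 2009, Ergodic properties of a class of non-Markovian processes, in: Trends in stochastic analysis (Cambridge University Press, Cambridge), arXiv:0708.3338.

Jäger, T. and G. Keller, 2016, Random minimality and continuity of invariant graphs in random dynamical systems, Transactions of the American Mathematical Society 368, 6643–6662. Numbering as in arXiv:1211.5885.

Kechris, A.S., 1995, Classical descriptive set theory (Springer-Verlag, New York, NY).

Marstrand, J.M., 1954, Some fundamental geometrical properties of plane sets of fractional dimensions, Proceedings of the London Mathematical Society (3) 4, 257–302.

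Mattila, P., 1995, Geometry of sets and measures in Euclidean spaces (Cambridge University Press, Cambridge).

Newey, W.K., 1991, Uniform convergence in probability and stochastic equicontinuity, Econometrica 59, 1161–1167.

Peres, Y. and W. Schlag, 2000, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, Duke Mathematical Journal 102, 193–251.

Pötscher, B.M. and I.R. Prucha, 1994, Generic uniform convergence and equicontinuity concepts for random functions: An exploration of the basic structure, Journal of Econometrics 60, 23–63.

Pötscher, B.M. and I.R. Prucha, 1997, Dynamic nonlinear econometric models: Asymptotic theory (Springer-Verlag, Berlin).

Santos, M.S., 2010, Consistency properties of a simulation-based estimator for dynamic processes, Annals of Applied Probability 20, 196–213.

Shiryaev, A.N., 1996, Probability, 2nd ed. (Springer-Verlag, New York, NY).

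Straumann, D. and T. Mikosch, 2006, Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach, Annals of Statistics 34, 2449–2495.
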